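# Stable Ranks Determine the Generalization Error of Generative Imputation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generative imputation fits a neural generator and one latent code per sample to the observed entries of a data matrix. The norm-based generalization bound available for this method does not decrease as the matrix grows. Parameter counting and nuclear-norm bounds do better, but need a narrow layer or a last layer of low stable rank. We prove a bound, valid for data missing not at random, in which all layers jointly reduce the cost of the latent codes. With $pd$ observations per sample, the gap between recovery error and training error is at most $\sqrt{u/(pd)}+v/(pd)$, up to logarithms and a weight term that vanishes as samples are added. Here $u$ and $v$ are explicit functions of the stable ranks of the layers. For small training error, only the fast rate $v/(pd)$ remains. Explicit ReLU generators match both rates up to logarithms, at every depth $L\ge2$ and for all stable-rank budgets of at least two. For example, with $d$ features and hidden layers of stable rank $r$, the critical number of observations per sample is $r^{1-1/L}d^{1/L}$. The earlier arguments need order $d$, and a linear generator needs only $r$.**

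***Index Terms*—Missing data, imputation, generative model, generalization bound, stable rank**

## I. Introduction

Incomplete data are often imputed with a latent variable model. GANImputer [1] is a recent example. It trains a generator $\mathcal G$, fits a code to the observed part of each sample, tunes both together, and reads the missing values from $\mathcal G(\boldsymbol Z)$. Its main theorem bounds the recovery error by a propensity-weighted training error plus a norm-based complexity term.

That term does not tend to zero with the size of the matrix (Section III-B). Its derivation also applies the covering bound of Bartlett et al. [2] as if the input $\boldsymbol Z$ were fixed. But $\boldsymbol Z$ is learned, and every new sample brings a new code. The central question is therefore how many observed entries one code can memorize through a norm-constrained nonlinear generator.

This paper answers that question up to logarithmic factors. We prove a slow-rate and a fast-rate bound under the norm constraints of [1], with no incoherence assumption. We then construct generators that attain both rates. The construction shows that nonlinearity has a polynomial price, even under uniform sampling.

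Section II reviews related work, and Section III sets up the model. Section IV states the results, Section V compares sample complexities, and Section VI concludes. All proofs are in the appendices.

## II. Related Work

Schnabel et al. [3] analyzed propensity-weighted losses over finite classes of predictions. Fan [4] and Fan et al. [5] gave generalization bounds for nonlinear deep factorization and for autoencoder-based completion. A parameter-counting analysis of a deep factorization charges each sample its full latent dimension.

Foygel and Srebro [6] gave guarantees under nuclear-norm constraints. These apply to a nonlinear generator through its last layer only. The closest work in which depth helps is that of Ledent and Alves [7]. They treat Schatten quasi-norms, which correspond to deep *linear* factorization, as well as a trainable entrywise rescaling and some neural extensions. In our model an activation separates any two weight matrices, so the Schatten-norm inequalities for matrix products are unavailable.

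Low-rank or Frobenius-bounded layers are used in supervised learning by Pinto et al. [8] and Shamir [9], where the inputs are given. Lee and Raginsky [10] study learned codes, but for generalization to new, fully observed samples. In generative compressed sensing, Bora et al. [11] and Berk et al. [12] obtain bounds that scale with the latent dimension, the latter under a coherence condition.

Our proofs borrow several ideas:

- Layerwise covering, with its allocation of radii, is from [2].
- Lemma 2 is a nonlinear version of the multiplicativity of entropy numbers [13].
- The sorted blocks in Lemma 1 come from compressed sensing [14].
- Inequality (6) is an optimistic rate in the sense of [15].
- The lower bound uses the classical one-hidden-layer representation of parity.

## III. Model and Effective Dimensions

### A. Setting

Let $\boldsymbol X\in\mathbb R^{d\times n}$ be fixed, with $d\ge2$ and $\|\boldsymbol X\|_\infty\le\xi$. Samples are columns, and $x_{ij}$ denotes feature $j$ of sample $i$. The observation indicators $m_{ij}\sim\mathrm{Bernoulli}(p_{ij})$ are independent. The $p_{ij}$ may depend on $\boldsymbol X$ in any way. With $S=\{(i,j):m_{ij}=1\}$, the recovery and training errors are

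$$\mathcal L=\frac1{nd}\sum_{i,j}(x_{ij}-\hat x_{ij})^2,\qquad \hat{\mathcal L}=\frac1{nd}\sum_{(i,j)\in S}\frac{(x_{ij}-\hat x_{ij})^2}{p_{ij}}.$$

The imputation is $\hat{\boldsymbol X}=\mathcal G(\boldsymbol Z)=\boldsymbol W_L\sigma(\cdots\sigma(\boldsymbol W_1\boldsymbol Z)\cdots)$, where $\boldsymbol W_l\in\mathbb R^{d_{l+1}\times d_l}$ and $d_{L+1}=d$. The activation is $\rho$-Lipschitz and, as in [2], $\sigma(0)=0$. We call $\hat{\boldsymbol X}$ *admissible* if $\|\hat{\boldsymbol X}\|_\infty\le\xi$ and

$$\|\boldsymbol Z\|_F\le B,\quad\|\boldsymbol W_l\|_2\le a_l,\quad\|\boldsymbol W_l^\top\|_{2,1}\le s_la_l,\quad\|\boldsymbol W_l\|_F^2\le r_la_l^2.\tag{1}$$

Here $\|\boldsymbol W^\top\|_{2,1}$ is the sum of the Euclidean norms of the rows. The budgets are fixed in advance, with $s_l,r_l\ge1$ and $r_L\le d$. The stable-rank budget $r_l$ adds no assumption to those of [1], because $r_l=\min(s_l,d_l,d_{l+1})$ is always valid.

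Write $k=\min_{l\le L}d_l$ and $\bar d=\max_{l\le L+1}d_l$, and put

$$R=\rho^{L-1}B\prod_la_l,\qquad A=\frac R{\xi\sqrt{nd}},\qquad\kappa=\sqrt{\ln(2\bar d^2)}\Big(\sum_ls_l^{2/3}\Big)^{3/2}.$$

Let $\lambda=\ln(2nd(1+A))$. The letters $C,c$ denote positive absolute constants.

### B. Motivation

Theorem 1 of [1] asserts that, with high probability,

$$\mathcal L-\hat{\mathcal L}\le\frac{C\xi\kappa R}{nd}\Big(\sum_{(i,j)\in S}p_{ij}^{-2}\Big)^{1/2}.\tag{2}$$

For $p_{ij}=p$, the right side is of order $\xi^2\kappa A/\sqrt p$. Since $R\ge\|\hat{\boldsymbol X}\|_F$, any fit with entries of typical size $\xi$ has $A\ge c$. In that case (2) is no better in order than the trivial bound $4\xi^2$.

Inequality (2) also needs an additive confidence term. For $\boldsymbol Z=0$ its right side vanishes. If $x_{ij}=\xi$ and $p_{ij}=1/2$, its left side is positive with probability close to $1/2$.

### C. Effective Dimensions

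For $0<N\le k$ let $\phi(N)=\prod_{l<L}\min(1,r_l/N)^{1/2}$, and for $N>k$ let $\phi(N)=0$. This measures how strongly the hidden layers must contract $N$ latent directions. For $p\in(0,1]$ put

$$f(N)=A^2\phi(N)^2\min(N,r_L),\qquad g(N)=A\phi(N)\sqrt{d\min(N,pr_L)},$$

$$u=\max_{0<N\le pd}\min\{N,f(N)\},\qquad v=\max_{0<N\le pd}\min\{N,g(N)\}.\tag{3}$$

Since $pd\,f\le g^2$, we have $u\le v\le\min(k,pd)$.

Suppose $A\ge1$. Then each of $f,g$ is at least $N$ on an initial interval and is nonincreasing afterwards. So $u$ and $v$ are the largest $N\le pd$ with $f(N)\ge N$ and $g(N)\ge N$, respectively. With $r_I=\prod_{l\in I}r_l$, this gives

$$\begin{aligned}u&=\min_{\emptyset\ne I\subseteq[L]}\min\big\{k,\ pd,\ (A^2r_I)^{1/|I|}\big\},\\ v&=\min_{I\subseteq[L-1]}\min\big\{k,\ pd,\ (A^2d\,r_I)^{1/(|I|+1)},\ (A^2pd\,r_Lr_I)^{1/(|I|+2)}\big\}.\end{aligned}\tag{4}$$

## IV. Theoretical Analysis

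**Theorem 1.** *Fix $p\in(0,1]$ and $\delta\in(0,1)$. Let $\mu_p$ be the fraction of entries with $p_{ij}<p$. Put $w=A\kappa\sqrt{d/n}$ and $\iota=\ln(2/\delta)$. With probability at least $1-\delta$, every admissible $\hat{\boldsymbol X}$ satisfies*

$$\mathcal L-\hat{\mathcal L}\le C\xi^2\left[\lambda^{3/2}\left(\sqrt{\frac u{pd}}+\frac{v+w}{pd}\right)+\sqrt{\frac\iota{pnd}}\right]+4\xi^2\mu_p,\tag{5}$$

$$\mathcal L-2\hat{\mathcal L}\le C\xi^2\left[\lambda^{3/2}\,\frac{v+w}{pd}+\frac\iota{pnd}\right]+4\xi^2\mu_p.\tag{6}$$

*Suppose the trained weight matrices have $D\ge0$ entries in total, and any others are fixed in advance. Then the same statement also holds with $w=1/n$ and $\iota=\ln(2/\delta)+D(\lambda+\ln L)$.*

The quantities $u$ and $v$ are the cost of a latent code. The cost of the weights is shared among the samples, and it can be measured by norms or by counting. For data missing completely at random, we take $p_{ij}=p$ and $\mu_p=0$. In general $p$ is a free threshold, so some propensities may be zero.

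The next consequence can be compared directly with (2).

**Corollary 1.** *Suppose all $p_{ij}>0$. Let $Q=\sum_{i,j}p_{ij}^{-1}$, $q_i=\max(\min_jp_{ij},Q^{-1/2})$ and $r_*=\min_lr_l$. With probability at least $1-\delta$, every admissible $\hat{\boldsymbol X}$ satisfies*

$$\mathcal L-\hat{\mathcal L}\le\frac{C\lambda^2\xi R}{nd}\left[\min\Big\{\sum_i\frac{r_L}{q_i},\sum_i\frac{r_*}{q_i^2}\Big\}^{1/2}+\frac\kappa{\min_iq_i}\right]+\frac{C\xi^2\sqrt{Q\ln(2/\delta)}}{nd}.$$

The sum in (2) has mean $Q$. We may take $r_L\le s_L\le\kappa$, so the bracket never exceeds $2\kappa\sqrt Q$. When the propensities are all comparable to $p$, the bracket is at most $\kappa\sqrt Q$ times

$$C\big((\kappa d)^{-1/2}+(pnd)^{-1/2}\big).$$

Thus even this simplified form of Theorem 1 gains a polynomial factor over (2). We now show that both effective dimensions are necessary.

**Theorem 2.** *Let $L\ge2$, $k\ge1$, $A\ge1$, all $r_l\ge2$, and $r_L\le d$. Let $p_{ij}=p\in[1/d,1/2]$, $a_l=1$ and $B=A\xi\sqrt{nd}$. For each statement below there is a fixed ReLU generator, with latent dimension at most $k$ and all widths at most $d$, that satisfies (1) with $s_l=d$.*

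*(a) For some $\boldsymbol X$,*
$$\mathbb E\sup_{\boldsymbol Z}(\mathcal L-\hat{\mathcal L})\ge c\,\xi^2\sqrt{\frac u{pd}},$$
*where the supremum is over admissible fits.*

*(b) For some $\boldsymbol X$ that is itself an admissible output of the generator, every mask has an admissible fit with $\hat{\mathcal L}=0$ such that*
$$\mathbb E\mathcal L\ge\frac{c\,\xi^2}{\ln^7(2d)}\cdot\frac v{pd}.$$
*If $p\le c/\ln^7(2d)$, this lower bound also holds for every choice of $\boldsymbol Z$ of least Frobenius norm subject to $\hat{\mathcal L}=0$.*

In this range $u,v\ge1$. So, up to logarithms, the worst-case expected suprema of $\mathcal L-\hat{\mathcal L}$ and $\mathcal L-2\hat{\mathcal L}$ are

$$\xi^2\Big(\sqrt{\frac u{pd}}+\frac v{pd}\Big)\qquad\text{and}\qquad\xi^2\frac v{pd}.$$

For generators fixed in advance, this holds for every $n$. For trained generators with $s_l\ge d$, it holds once $w\le v$, that is, once $n\ge A^2\kappa^2d/v^2$.

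## V. Comparison of Sample Complexities

Consider uniform sampling with $A\ge1$, and take $n$ large enough that the weight term is negligible. Define

$$N_{\rm crit}=\min\Big\{k,\ \min_{I\subseteq[L-1]}\big(A^2r_Lr_I\big)^{1/(|I|+1)}\Big\}.$$

If $pd\ge N_{\rm crit}$, then (4) gives $u/(pd)\le v/(pd)\le\sqrt{N_{\rm crit}/(pd)}$. If $pd\le N_{\rm crit}$, then $v=pd$. In that case Theorem 2(b) gives an exact fit of noiseless observations whose error is $\xi^2$ up to logarithms. So $N_{\rm crit}$ is the critical number of observations per sample.

Parameter counting and the nuclear norm correspond to two terms of this minimum, namely $k$ and $I=\emptyset$. Table I compares the guarantees.

TABLE I: Observations per sample needed for a small gap, omitting logarithms. The example has $A=1$, $k=r_L=d$, and $r_l=r\le d$ for $l<L$.

| Guarantee | General | Example |
|---|---|---|
| Bound (2) of [1] | never small | never small |
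| Parameter counting (cf. [4]) | $k$ | $d$ |
| Nuclear norm through the last layer [6] | $A^2r_L$ | $d$ |
| **Theorem 1, matched by Theorem 2** | $N_{\rm crit}$ | $r^{1-1/L}d^{1/L}$ |

If $\sigma$ is the identity, the nuclear norm of $\hat{\boldsymbol X}$ is at most $R\sqrt{r_*}$. Then about $r$ observations per sample suffice in the example [6]. The extra factor $(d/r)^{1/L}$ is therefore caused by the activation. Exponents of this form occur in [7] for linear models under worst-case sampling. With ReLU they are unavoidable under uniform sampling.

## VI. Conclusions

We determined, up to logarithms, the statistical cost of fitting latent codes through a generator with given stable ranks. The resulting bounds decrease with the amount of data, use every layer, and give a fast rate when the training error is small.

We have not shown that the weight term $w$ or the logarithmic factors are optimal. The lower bounds concern uniform guarantees and least-squares fits, rather than all possible estimators.

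## APPENDIX A: PROOF FOR THEOREM 1

Put $c_L=1/\xi$ and $c_l=\rho a_{l+1}c_{l+1}$. Replace $W_l$ by $W_l/a_l$, $Z$ by $c_1a_1Z$, and the $l$-th activation by $t\mapsto(c_l/\rho)\sigma(t/c_l)$. This divides the output by $\xi$. So we may assume $\xi=\rho=a_l=1$ and $\|Z\|_F\le R=A\sqrt{nd}$, with layer-dependent activations.

Let $\mathcal W_l$ be the set of weights allowed by (1). Let $\mathcal H$ be the set of possible inputs to layer $L$, and let $\mathcal F=\{WH:W\in\mathcal W_L,\ H\in\mathcal H\}$. The input and output of every layer have Frobenius norm at most $R$.

We treat two cases together. In the *trained* case, $w=R\kappa/n$. In the *frozen* case, each $\mathcal W_l$ is a single matrix, $w=1/n$, and all terms containing $s_l$ are omitted from the estimates.

Let $E$ be any fixed set of entries on which $p_{ij}\ge p$. Let $\ell(Y)_{ij}=(x_{ij}-\bar y_{ij})^2$, where $\bar y$ is $y$ clipped to $[-1,1]$. This loss lies in $[0,4]$ and is 4-Lipschitz in $y_{ij}$. Define

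$$\Psi(V)=\sum_E\Big(1-\frac{m_{ij}}{p_{ij}}\Big)V_{ij},\qquad M=\frac{n(v+w)}p,\qquad\tau=\ln(2\bar d).$$

Let $\Gamma$ denote a standard Gaussian matrix. Let $\zeta_{ij}=\epsilon_{ij}m_{ij}/p_{ij}$ on $E$ and $\zeta_{ij}=0$ elsewhere, where the $\epsilon_{ij}$ are independent random signs.

Besides symmetrization, contraction, and the scalar and matrix Bernstein inequalities [16], [17], we use the following facts.

- **(F1)** A set $T$ has a $t$-cover of log-size at most $Ct^{-2}(\mathbb E\sup_T\langle\Gamma,Y\rangle)^2$ (Sudakov's inequality [16]).
- **(F2)** Let $F_1,\dots,F_K$ be $\varepsilon$-Lipschitz functions of $\Gamma$, or convex $\varepsilon$-Lipschitz functions of independent variables in $[-1,1]$. Then $\mathbb E\max_tF_t\le\max_t\mathbb EF_t+C\varepsilon\sqrt{\ln K}$, by concentration [17].
- **(F3)** $\mathbb E\sup_T\langle\zeta,Y\rangle\le(C/p)\,\mathbb E\sup_T\langle\Gamma,Y\rangle$, by contraction and Gaussian comparison [16].
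- **(F4)** Let $F$ be a supremum of sums of independent centered terms. Suppose each term is at most $b$ in absolute value and each sum has variance at most $\varsigma^2$. Then $F\le2\mathbb EF+C(\varsigma\sqrt x+bx)$ with probability at least $1-e^{-x}$ (Talagrand's inequality [18]).

**Lemma 1.** *For every layer $l$ and every fixed $H$ with $n$ columns,*

$$\mathbb E\sup_{W\in\mathcal W_l}\langle\Gamma,WH\rangle\le Cs_l\sqrt\tau\,\|H\|_F,\tag{7}$$

$$\mathbb E\sup_{W\in\mathcal W_l}\|W^\top\Gamma\|_F\le C(\sqrt{nr_l}+s_l\sqrt\tau),\tag{8}$$

$$\mathbb E\sup_{W\in\mathcal W_L}\|W^\top\zeta\|_F\le C\lambda\big(\sqrt{nr_L/p}+s_L/p\big).\tag{9}$$

*Proof.* In the frozen case the left side of (7) is zero, and (8) and (9) follow from second moments. Consider the trained case.

If $\gamma_j$ are the rows of $\Gamma$, the supremum in (7) is at most $s_l\max_j\|H\gamma_j\|$. So (7) follows from (F2).

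Sort the rows of $W$ by decreasing norm and cut them into blocks of $b$ rows. The Frobenius norm of each block after the first is at most $b^{-1/2}$ times the sum of the row norms in the preceding block. Hence, for any matrix $G$ with row submatrices $G_I$,

$$\|W^\top G\|_F\le\Big(\min(\sqrt{r_l},s_l)+\frac{s_l}{\sqrt b}\Big)\max_{|I|\le b}\|G_I\|_2.\tag{10}$$

There are at most $\bar d^{\,b}$ maximal sets $I$.

For (8), take $b=\lceil n/\tau\rceil$. Since $\mathbb E\|\Gamma_I\|_2\le\sqrt n+\sqrt b$, (F2) bounds the expected maximum by $C\sqrt{b\tau}$. Now use $b\tau\le n+\tau$ in (10).

For (9), take $b=\lceil pn\rceil\le n$. Matrix Bernstein gives $\mathbb E\|\zeta_I\|_2\le C(\sqrt{n\lambda/p}+\lambda/p)$. There are at most $d^b$ maximal sets, so (F2) bounds the expected maximum by $C\lambda\sqrt b/p$. Now use $b\le pn+1$ in (10). ∎

Put $\eta(N)=w\sqrt{n/N}$ and define the nonincreasing functions

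$$\varepsilon_{\mathcal H}(N)=2R\phi(N)+4\eta(N),\qquad\varepsilon_{\mathcal F}(N)=2R\phi(N)\min(1,r_L/N)^{1/2}+4\eta(N).$$

**Lemma 2.** *For $0<N\le d$, the sets $\mathcal H$ and $\mathcal F$ contain Frobenius nets of radii $\varepsilon_{\mathcal H}(N)$ and $\varepsilon_{\mathcal F}(N)$, each of log-size at most $CnN\lambda$. For $N\le1$ both nets can be taken to be $\{0\}$.*

We call these the nets *at level $N$*.

*Proof.* For $N\le1$ both radii exceed $R$, so let $N>1$. Write $\eta=\eta(N)$. The ratio $R/\eta$ is at most $\sqrt{nd}$ in the trained case and at most $And$ in the frozen case. Hence $j_0:=\lceil\log_2(2+R/\eta)\rceil\le C\lambda$.

Let $\eta_l=\eta s_l^{2/3}/\sum_ts_t^{2/3}$. Then $\sum_l\eta_l=\eta$, and in the trained case

$$\sum_l\frac{s_l^2R^2\tau}{\eta_l^2}\le\frac{R^2\kappa^2}{\eta^2}=nN.\tag{11}$$

Suppose the inputs to layer $l$ are covered by balls of radius $\varepsilon$. We may assume that the centers have norm at most $R$, by projection. We may also assume $\varepsilon\le R$, since otherwise the single ball of radius $R$ about zero is a better cover. For one center $H^0$, consider

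$$T=\{WH:W\in\mathcal W_l,\ \|H-H^0\|_F\le\varepsilon\}.$$

There are two ways to cover $T$.

- *Pass.* Cover $\{WH^0:W\in\mathcal W_l\}$ using (7) and (F1). This covers $T$ at radius $\varepsilon+\eta_l$, with log-size at most $Cs_l^2R^2\tau/\eta_l^2$.
- *Compress.* By (7) and (8), $\mathbb E\sup_T\langle\Gamma,Y\rangle\le C(\varepsilon\sqrt{nr_l}+s_lR\sqrt\tau)$. So (F1) covers $T$ at radius $\frac\varepsilon2\sqrt{r_l/N}+\eta_l$, with log-size at most $C(nN+s_l^2R^2\tau/\eta_l^2)$.

Applying an activation to the centers does not increase the radius. Log-sizes add across layers.

Suppose $N\le k$, and start from the ball of radius $R$. Compress at the first $j_0$ hidden layers with $r_l<N$, or at all such layers if there are fewer. Compress at layer $L$ if $r_L<N$, and pass elsewhere.

Each compression at least halves the inherited radius. After the hidden layers, the contribution of the initial radius is therefore at most

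$$\max(R\phi(N),2^{-j_0}R)\le R\phi(N)+\eta.$$

The terms $\eta_l$ contribute at most $\eta$ in total. We obtain covers of radii $\varepsilon_{\mathcal H}(N)/2$ and $\varepsilon_{\mathcal F}(N)/2$. By (11), their log-size is at most $C(j_0+2)nN$.

Suppose $N>k$, and start at a layer with $d_l=k$. Its inputs have an $\eta$-cover of log-size at most $nk\ln(1+2R/\eta)\le CnN\lambda$. Passing through the remaining layers gives radius at most $2\eta$.

In both cases, moving the centers into the covered set at most doubles the radius. ∎

If $v+w\ge pd/2$, then (5), (6), and (15) below are trivial, because each entry contributes at most 4. So assume $N_0:=2(v+w)\le pd$. Definition (3) gives

$$g(N)\le v\qquad\text{for }N_0\le N\le pd.\tag{12}$$

Since $pd\,f\le g^2$, it follows that

$$\varepsilon_{\mathcal F}(N_0)^2\le\frac{8nd\,f(N_0)+32nw^2}{N_0}\le\frac{8nv^2}{pN_0}+\frac{32nw^2}{N_0}\le CM.\tag{13}$$

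**Lemma 3.** *The set $\mathcal F$ is a union of at most $\exp(CnN_0\lambda)$ cells $T$, each with squared diameter at most $CM$ and with $\mathbb E\sup_T\langle\zeta,Y\rangle\le C\lambda^{3/2}M$.*

*Proof.* Group the pairs $(W,H)$ by two points: the nearest point to $H$ in the level-$N_0$ net of $\mathcal H$, and the nearest point to $WH$ in the level-$N_0$ net of $\mathcal F$. A cell is the set of products $WH$ in one group. Lemma 2 and (13) give the number of cells and their diameters.

Let $N_*=\max(N_0,pr_L)\le pd$ and $N_t=\min(2^tN_0,N_*)$. Let $t_*$ be the first index with $N_t=N_*$. Let $H^t$ be the nearest point to $H$ at level $N_t$. Within a cell $H^0$ is fixed, and

$$WH=WH^0+\sum_{t<t_*}W(H^{t+1}-H^t)+W(H-H^{t_*}).$$

We bound the three parts in turn, using $s_LR\sqrt\tau\le nw$ in the trained case.

By (F3) and (7), the first part contributes at most $Cnw/p$.

For $t<t_*$, the increment $\Delta=H^{t+1}-H^t$ takes at most $\exp(CnN_t\lambda)$ values. Each has norm at most $2\min(R,\varepsilon_{\mathcal H}(N_t))$. Since $N_t<pr_L$, (12) gives

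$$\sqrt{nN_t}\,\varepsilon_{\mathcal H}(N_t)=2ng(N_t)+4nw\le4n(v+w).$$

The function $\Gamma\mapsto\sup_W\langle\Gamma,W\Delta\rangle$ is $\|\Delta\|_F$-Lipschitz. By (F2), (F3) and (7), this increment contributes at most $C\sqrt\lambda M$. It vanishes unless $N_{t+1}>1$, so at most $C\lambda$ increments count.

By (9), the last part contributes at most

$$C\lambda\min\big(\varepsilon_{\mathcal H}(N_*),2R\big)\big(\sqrt{nr_L/p}+s_L/p\big).$$

This is at most $C\lambda M$, because $N_*\ge pr_L$ and (12) give

$$\varepsilon_{\mathcal H}(N_*)\sqrt{\frac{nr_L}p}=\frac{2n}pg(N_*)+\frac{4nw}p\sqrt{\frac{pr_L}{N_*}}\le4M.\qquad∎$$

*Deviations within cells.* Fix a representative $Y_T$ of each cell, and put $F_T=\sup_{Y\in T}\Psi(\ell(Y)-\ell(Y_T))$. Symmetrization, contraction and Lemma 3 give $\mathbb EF_T\le C\lambda^{3/2}M$. Fact (F4) applies with $\varsigma^2\le CM/p$ and $b=4/p$. Take $x=CnN_0\lambda+\ln(1/\delta)$ and a union bound over cells. For every $\delta\in(0,1)$, with probability at least $1-\delta$,

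$$\max_TF_T\le C\lambda^{3/2}M+\frac{C\ln(1/\delta)}p.\tag{14}$$

*Proof of (5).* Join each $Y_T$ to zero through its nearest points in the nets of $\mathcal F$ at levels $N_0/2,N_0/4,\dots$. Stop at the first level that is at most 1. There are at most $C\lambda$ links.

At the link ending at level $N$, the difference of losses takes at most $\exp(CnN\lambda)$ values. Its entries are at most 4 in absolute value, and its Frobenius norm is at most $C\min(\sqrt{nd},\varepsilon_{\mathcal F}(N))$. By (3),

$$\sqrt{nN}\min\big(\sqrt{nd},\varepsilon_{\mathcal F}(N)\big)\le2n\sqrt{d\min(N,f(N))}+4nw\le2n\sqrt{du}+4nw.$$

Bernstein's inequality therefore bounds the expected maximum of $\Psi$ over this link by

$$C\sqrt{\lambda/p}\,(n\sqrt{du}+nw)+CnN\lambda/p.$$

Sum over the links, note that $\mathbb E\Psi(\ell(0))=0$, and integrate (14). For $F=\sup_{Y\in\mathcal F}\Psi(\ell(Y))$ we obtain

$$\mathbb EF\le C\lambda^{3/2}\big(n\sqrt{du/p}+M\big)+C/p.\tag{15}$$

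For $a\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ on $y\ge0$ gives

$$\mathbb E\exp\big(a(1-m_{ij}/p_{ij})\big)\le\exp\big(a^2/(2p_{ij})\big).\tag{16}$$

Changing $m_{ij}$ from 0 to 1 lowers $F$ by an amount in $[0,4/p_{ij}]$. So each Doob martingale difference of $F$ has the form $a(1-m_{ij}/p_{ij})$, with $a\in[0,4]$ predictable. By (16) and Chernoff's bound, with probability at least $1-\delta$,

$$F\le\mathbb EF+\Big(32\ln(1/\delta)\sum_Ep_{ij}^{-1}\Big)^{1/2}.\tag{17}$$

Take $E=\{(i,j):p_{ij}\ge p\}$ and divide by $nd$. The other entries contribute at most $4\mu_p$. This proves (5).

*Proof of (6).* Let $\Lambda(Y)=\sum_E\ell(Y)_{ij}$. The contribution of $E$ to $nd(\mathcal L-2\hat{\mathcal L})$ is $2\Psi(\ell(Y))-\Lambda(Y)$. For $Y\in T$ we have $\Lambda(Y_T)\le2\Lambda(Y)+2\|Y-Y_T\|_F^2$. Hence

$$2\Psi(\ell(Y))-\Lambda(Y)\le2F_T+CM+G_T,\qquad G_T:=2\Psi(\ell(Y_T))-\tfrac12\Lambda(Y_T).$$

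By (16) and $\ell^2\le4\ell$, we have $\mathbb E\exp(pG_T/16)\le1$. So, with probability at least $1-\delta$,

$$\max_TG_T\le\frac{16}p\big(CnN_0\lambda+\ln(1/\delta)\big).$$

Together with (14), this proves (6). Replacing $\delta$ by $\delta/3$ makes (5) and (6) hold simultaneously.

*The version with $D$ trained weights.* In each trained $\mathcal W_l$, choose a spectral-norm net of radius $1/(LAnd)$. The product of these nets has log-size at most $CD(\lambda+\ln L)$. Apply the frozen case to each resulting generator and take a union bound.

Rounding the weights to the nets moves the output by at most $(nd)^{-1/2}$ in Frobenius norm. So it changes the weighted and unweighted loss sums over $E$ by at most $4/p$. This is absorbed by the term $w=1/n$. ∎

## APPENDIX B: PROOF FOR COROLLARY 1

Normalize as in Appendix A. If $\sqrt Q\ge nd$, the claim is trivial, so assume otherwise. At most $\sqrt Q$ entries have $p_{ij}<Q^{-1/2}$. They contribute at most $4\sqrt Q$ to $nd(\mathcal L-\hat{\mathcal L})$. Every other entry satisfies $p_{ij}\ge q_i$.

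Group the samples according to $q_i\in[p,2p)$, for $p=1,\frac12,\frac14,\dots$. Since $q_i\ge1/(nd)$, there are at most $C\lambda$ groups.

Consider a group of $n'$ samples, and keep the same $R$. Its value of $A$ is $A'=R/\sqrt{n'd}$, and its logarithmic factor is at most $\lambda$. Definition (3) gives $u\le A'^2r_*$ and $v\le A'\sqrt{d\min(r_*,pr_L)}$. Since $pr_*\le\min(r_*,pr_L)$, inequality (15) bounds the expected supremum for this group by

$$\frac{C\lambda^{3/2}R}p\Big(\sqrt{n'\min(r_*,pr_L)}+\kappa\Big)+\frac Cp.$$

Sum over the groups. Use Cauchy–Schwarz for the square roots, and $\sum1/p\le4/\min_iq_i\le4\sqrt Q$ for the other terms. Finally apply (17) to the union of the retained entries. ∎

## APPENDIX C: PROOF FOR THEOREM 2

In both constructions every code has norm at most $A\xi\sqrt d$, so $\|Z\|_F\le B$. Unused output coordinates are set to zero.

### Part (a)

Let $N=u\ge1$, $J=\lfloor N\rfloor$ and $b=\lfloor d/J\rfloor$. Then $Jb\ge d/2$ and $pb\ge1/2$. Put $\theta_l=\min(1,r_l/N)^{1/2}$ for $l\le L$, and $\Theta=\prod_l\theta_l$. The inequality $f(u)\ge u$ says that $A\Theta\ge1$.

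Take $W_l=\theta_lI_J$ for $l<L$, and $W_L=\theta_Lb^{-1/2}I_J\otimes\mathbf 1_b$. These matrices satisfy (1). Setting one latent coordinate to $\xi\sqrt b/\Theta$ switches a block of $b$ outputs from $0$ to $\xi$. Any such code has squared norm at most $Jb\xi^2/\Theta^2\le A^2\xi^2d$.

Let every $x_{ij}=\xi$. Switch on a block exactly when its number $K$ of observed entries exceeds $pb$. The fit $Z=0$ has expected gap zero, so this choice has expected gap

$$\frac{J\xi^2}{pd}\,\mathbb E(K-pb)_+.$$

The variance $V=pb(1-p)$ is at least $1/4$, and the fourth central moment is at most $3V^2+V\le7V^2$. Hölder's inequality gives $\mathbb E(K-pb)_+=\frac12\mathbb E|K-pb|\ge\frac12\sqrt{V/7}$. The expected gap is thus at least $c\xi^2\sqrt{J/(pd)}$, and $J\ge u/2$. ∎

### Part (b)

The generator will read the *positions* of the observed entries from the code. The next lemma turns a binary address into a coordinate vector, losing only logarithmic factors in norm.

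**Lemma 4.** *Let $b=2^q$ with $q\ge1$, and let $\nu=q+1$. There are $U\in\mathbb R^{b\nu\times\nu}$ and $V\in\mathbb R^{b\times b\nu}$, each of spectral norm at most 1, such that for the ReLU activation*

$$V\sigma\big(U(\beta,1)\big)=\frac{e_\beta}{4\nu^2}\qquad\text{for all }\beta\in\{0,1\}^q.$$

*Proof.* For integers $0\le t\le q$,

$$(-1)^t=\sum_{h=-1}^{q-1}c_h(t-h)_+,$$

where $c_{-1}=1$, $c_0=-3$, and $c_h=4(-1)^{h+1}$ for $h\ge1$.

Index the hidden units by $(\alpha,h)$, with $\alpha\in\{0,1\}^q$. Let $U_0$ have rows $b^{-1/2}(\alpha,-h)$. Let $V_0$ have the entry $b^{-1/2}(-1)^{\langle\alpha,\beta'\rangle}c_h$ in row $\beta'$ and column $(\alpha,h)$. Coordinate $\beta'$ of $V_0\sigma(U_0(\beta,1))$ is

$$b^{-1}\sum_\alpha(-1)^{\langle\alpha,\beta+\beta'\rangle}=\mathbf 1\{\beta=\beta'\}.$$

Moreover, $\|U_0\|_F^2\le\nu^3$ and $V_0V_0^\top=(\sum_hc_h^2)I\preceq16\nu I$. Take $U=U_0/\nu^{3/2}$ and $V=V_0/(4\sqrt\nu)$. ∎

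Let $b=2^q$ be the largest power of two not exceeding $1/p$. Put $\omega=\lceil\log_2(2d)\rceil\ge\nu$ and $J=\lfloor v/(512\omega^7)\rfloor$.

*The case $J=0$.* Take scalar hidden weights equal to 1, and $W_L=\mathbf 1_b/(A\sqrt d)$. Generate each sample from the code $A\xi\sqrt d$, so that its first $b$ features equal $\xi$.

With probability $(1-p)^b\ge1/4$, none of these features is observed. In that event use the code $0$, which is the exact fit of least norm. Otherwise use the true code. Then $\mathbb E\mathcal L\ge\xi^2b/(4d)\ge\xi^2/(8pd)$. This suffices, since $v<512\omega^7$.

*The generator for $J\ge1$.* Put $\theta_l=\min(1,r_l/v)^{1/2}$ for $l<L$, $\theta_L=\min(1,pr_L/v)^{1/2}$, and $\Theta=\prod_l\theta_l$. The inequality $g(v)\ge v$ says that $v\le A^2d\,\Theta^2$. Define

$$\begin{aligned}W_l&=\operatorname{diag}(1,\ \theta_lI_{J\omega\nu})\qquad(l\le L-2),\\ W_{L-1}&=\operatorname{diag}(1,\ \theta_{L-1}I_{J\omega}\otimes U),\\ W_L&=\Big[\frac{\mathbf 1_{Jb}}{A\sqrt d},\ \ \frac{\theta_L}{\sqrt{2\omega}}\,I_J\otimes(V,\dots,V)\Big],\end{aligned}$$

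with $\omega$ copies of $V$ in the last line. Thus each of $J$ output blocks of size $b$ has $\omega$ address decoders.

We have $J\omega\nu\le v/2$ and $J\omega\nu b\le d/2$. So the latent dimension is at most $v\le k$, and all widths are at most $d$. The hidden matrices have spectral norm at most 1 and squared Frobenius norm at most $1+r_l/2\le r_l$.

Each of the two parts of $W_L$ has squared spectral norm at most $1/2$, so $\|W_L\|_2\le1$. Since $Jb\le v/p$, also $\|W_L\|_F^2\le(1+\theta_L^2Jb)/2\le r_L$. Hence (1) holds with $s_l=d$.

Generate every sample from the code $(A\xi\sqrt d,0,\dots,0)$. Its first $Jb$ features equal $\xi$, and the rest are zero.

*An exact fit with large error.* Call a sample *sparse* if none of its $J$ blocks has more than $\omega$ observed entries. One block violates this with probability at most

$$\binom b{\omega+1}p^{\omega+1}\le\frac1{(\omega+1)!}\le\frac1{2d}.$$

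So a sample is sparse with probability at least $1/2$. The same holds conditionally on any given entry being missing.

For a sample that is not sparse, use the true code. For a sparse sample, set the first latent coordinate to zero and assign one decoder to each observed entry of each block. If the entry has address $\beta$, give its decoder the input $t(\beta,1)$, where $t=4\xi\nu^2\sqrt{2\omega}/\Theta$. Give unused decoders the input zero.

This code $z$ is nonnegative, so the diagonal layers only rescale it. By Lemma 4, the output equals $\xi$ at the observed entries of the blocks and zero elsewhere. Also,

$$\|z\|^2\le J\omega\nu t^2\le\frac{32\xi^2J\omega^7}{\Theta^2}\le\frac{A^2\xi^2d}{16}.\tag{18}$$

The fit is therefore admissible, and $\hat{\mathcal L}=0$. Each of the first $Jb$ features has error $\xi$ with probability at least $(1-p)/2\ge1/4$. Hence

$$\mathbb E\mathcal L\ge\frac{\xi^2Jb}{4d}\ge\frac{c\,\xi^2v}{\omega^7pd}.$$

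*Fits of least norm.* If $p\le c/\ln^7(2d)$ with $c$ small enough, then $b\ge256\omega^7$. The least-norm problem separates over samples. So on a sparse sample, any solution $z$ obeys the last two bounds in (18).

The first coordinate of $z$ then contributes at most $\xi/4$ to each output. The other coordinates contribute a vector of norm at most

$$\Theta\|z\|/\sqrt2\le4\xi\sqrt{J\omega^7}\le\xi\sqrt{Jb}/4.$$

The error on this sample thus has norm at least $\xi\sqrt{Jb}/2$. This gives $\mathbb E\mathcal L\ge\xi^2Jb/(8d)$, as required. ∎
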